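\documentclass{article}

\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\Large\textbf{The Active Devices Needed to Realize a Stable Linear Quantum Stochastic System: A Rank and Majorization Criterion up to an All-Pass Factor, and NP-Hardness without It}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which stable transfer functions of Linear Quantum Stochastic Systems (LQSSs) can be built, with internal stability, from a prescribed finite stock of active devices and any number of lossless passive ones. The active devices are static squeezers and parametric pumps of limited strength. If the transfer function is required only up to a scalar all-pass factor, the least number of active devices equals the rank of its phase-conjugating block. In this sense, one squeezer is enough for every stable single-channel system, however many modes it has. The admissible stocks are then described by majorization inequalities between the device strengths and the frequency integrals of the squeezing parameters. Together with the rank condition, these inequalities are necessary, and their strict versions are sufficient. If no all-pass factor is allowed, it is NP-hard to decide whether one squeezer is enough, even for a single channel. The main tool of the synthesis is a Takagi-like factorization of rational matrices with control of the individual columns of the factor.
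\end{abstract}

\section{Introduction}

Linear Quantum Stochastic Systems (LQSSs) model networks of optical cavities and parametric amplifiers, and serve as coherent controllers, filters, and sources of squeezed light \cite{JNP,GJN}. Their components are of two kinds. Cavities, beam splitters and phase shifters are passive. Squeezers and pumped crystals are active: each needs a nonlinear medium and an external source of quanta. A realization method should therefore use few active devices, and ask little of each.

General realization methods were given in \cite{NJD,Nur}, and pure cascade realizations of generic transfer functions in \cite{NGP}. Grivopoulos and Petersen \cite{GP}, see also \cite{GNP}, used an SVD-like decomposition in Krein spaces to realize a transfer function by simple cavities and three static networks, for pre-processing, post-processing and feedback. For $n$ modes and $m$ channels, these networks contain up to $2m+n$ squeezers, and the cavities may need active ports as well. This leaves open which active devices a given transfer function actually requires.

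For static transformations the answer is known. The Bloch--Messiah reduction gives the number of squeezers \cite{Bra}, and the least total squeezing is the sum of its squeezing parameters \cite{ILW}. A transfer function can be reduced in the same way at each frequency \cite{Gou}, but the factors are in general neither rational nor causal, so they do not describe a network. Classical circuit theory suggests what to expect. Darlington \cite{Dar} realized every positive real impedance with a single resistor. The gain of an amplifier built around a tunnel diode or a varactor obeys an integral constraint of Bode--Fano type \cite{Fano,Aron,KF}. See \cite{NA} for the present use of this theory in parametric networks, and \cite{NH} for passive multiport bounds.

In this work, we answer the question for all stable LQSSs, with no genericity assumption, when the transfer function $G$ may be multiplied by a scalar all-pass factor. Let $\rho$ be the rank of the block of $G$ that couples creation to annihilation operators. Let $r_1(\omega)\geq r_2(\omega)\geq\cdots$ be the squeezing parameters of $G(\imath\omega)$. Suppose that $k$ active devices of strengths $\eps_1\geq\cdots\geq\eps_k>0$ are available, a static squeezer having strength $\infty$. We show that a realization requires
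\[
k\geq\rho,\qquad \sum_{j>l}\eps_j\ \geq\ \sum_{j>l}\frac1{2\pi}\int_{-\infty}^{\infty}r_j(\omega)\,d\omega\quad(0\leq l<k).
\]
Conversely, if $k\geq \rho$ and the inequalities with a finite left side hold strictly, a finite, internally stable network realizes $G$ exactly, up to an all-pass factor. In particular, the least number of active devices is $\rho$, which is a quantum counterpart of Darlington's theorem. The number of passive devices is not restricted.

The all-pass factor is what makes such a simple answer possible. We prove that, without it, deciding whether a stable single-channel system has a stable realization with one squeezer is NP-hard.

The role played in \cite{GP} by the decomposition of a constant matrix is taken here by Theorem \ref{Takagi}, a factorization $Z(s)=F(s)F(-s)^{\top}$ of rational matrices. The algebraic existence of such factorizations is classical for polynomial matrices, see \cite{Djo}. We need, in addition, nearly optimal bounds on the columns of $F$ at all frequencies. A $J$-spectral factorization, of the kind used in $H^\infty$ control \cite{GGLD}, then turns each column into one active device.

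Section \ref{Background} fixes the notation and the network model. Section \ref{Necessary} proves the necessary conditions, and Section \ref{Realization} the realization theorem. Section \ref{Exact} treats realization without an all-pass factor. Theorem \ref{Takagi} is proved in the Appendix.

\section{Background Material}
\label{Background}

\subsection{Notation and terminology}

\begin{enumerate}
\item For a matrix $X$ of numbers or operators, $X^{\#}$ is the entrywise conjugate, $X^{\top}$ the transpose, and $X^{\dag}=(X^{\#})^{\top}$. Singular values $\sigma_j(X)$ are listed in decreasing order. We write $J=\diag(I,-I)$, $X^{\flat}=JX^{\dag}J$, and $\check x=\bigl(\begin{smallmatrix}x\\x^{\#}\end{smallmatrix}\bigr)$.
\item For a rational matrix $X(s)$, the function $X^{\#}(s)$ is obtained by conjugating the coefficients. We set $X^{\tau}(s)=X(-s)^{\top}$ and $X^{\sim}=(X^{\#})^{\tau}$, so that $X^{\sim}(\imath\omega)=X(\imath\omega)^{\dag}$. We call $X$ \emph{real} if $X^{\#}=X$.
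\item $\II$ is the imaginary axis together with $\infty$, and $\RR$ is the ring of rational functions without poles on $\II$. A matrix over $\RR$ is \emph{stable} if it has no poles in $\Re s>0$. It is \emph{inner} if it is stable and $X^{\sim}X=I$. A polynomial is \emph{Hurwitz} if its zeros lie in $\Re s<0$.
\item An \emph{all-pass factor} is a real scalar inner function $\varphi$. It satisfies $\varphi\varphi^{\tau}=1$. Every matrix over $\RR$ becomes stable when multiplied by a suitable all-pass factor.
\item $H^2$ is the Hardy space of the right half-plane, with values in the space indicated by the context. $H^2_-$ is its orthogonal complement in $L^2$. Integrals in $\omega$ extend over $\mathbb R$.
\end{enumerate}

\subsection{Linear Quantum Stochastic Systems}

We use the model of \cite{GJN,GP}. An LQSS with modes $a=(a_1,\ldots,a_n)^{\top}$ and $m$ channels obeys
\[
d\check a=[-\imath JM-\tfrac12N^{\flat}N]\,\check a\,dt-N^{\flat}S\,d\check{\mathcal U},\qquad
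d\check{\mathcal Y}=N\check a\,dt+S\,d\check{\mathcal U}.
\]
The matrices $M,N,S$ have the doubled-up form $\bigl(\begin{smallmatrix}X_1&X_2\\X_2^{\#}&X_1^{\#}\end{smallmatrix}\bigr)$, with $M^{\dag}=M$ and $S^{\flat}S=I$. The transfer function satisfies
\begin{equation}\label{G}
G=\begin{pmatrix}G_1&G_2\\G_2^{\#}&G_1^{\#}\end{pmatrix},\qquad G^{\sim}JG=J.
\end{equation}
Conversely, every stable $G$ satisfying (\ref{G}) is the transfer function of an LQSS (apply \cite{SP} to $GG(\infty)^{-1}$). We call such a $G$ a \emph{stable LQSS transfer function}, and $G_2$ its \emph{phase-conjugating block}.

An LQSS is \emph{passive} if $M,N,S$ are block-diagonal. It is then described by the upper left block of its transfer function,
\begin{equation}\label{passive}
T(s)=\big[I-N_1(sI-A)^{-1}N_1^{\dag}\big]S_1,\qquad A=-\imath M_1-\tfrac12N_1^{\dag}N_1,
\end{equation}
and can be built from passive devices \cite{Nur,GP}. By the lossless bounded real lemma, see e.g.\ \cite{MP}, every inner matrix has the form (\ref{passive}) with $A$ Hurwitz and $S_1$ an isometry: take a minimal realization whose observability Gramian is $I$. Completing $S_1$ to a unitary matrix, we see that a tall inner matrix can be completed to a square one, and that a square one is realized by a stable passive LQSS.

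Let $G$ be a stable LQSS transfer function. Each $G(\imath\omega)$ is $J$-unitary, so it can be written as
\[
G(\imath\omega)=\diag(U_1,U_2)\begin{pmatrix}\cosh r&\sinh r\\ \sinh r&\cosh r\end{pmatrix}\diag(U_3,U_4),
\]
with unitary $U_i$ and $r=\diag(r_1(\omega),\ldots,r_m(\omega))$, $r_1\geq\cdots\geq r_m\geq0$. The singular values of $G(\imath\omega)$ are $e^{\pm r_j}$. We put $r_j=0$ for $j>m$, and define
\[
\rho=\mathrm{Rank}\,G_2,\qquad R_j=\frac1{2\pi}\int r_j(\omega)\,d\omega\in[0,\infty],\qquad Z=G_2(G_1^{\#})^{-1},
\]
where the rank is taken over the rational functions. By (\ref{G}), $Z$ has entries in $\RR$, and $Z^{\tau}=Z$. The singular values of $Z(\imath\omega)$ are $\tanh r_j(\omega)$. Hence, the $r_j$ are even and continuous, and $\sup_{\II}\|Z\|<1$. Replacing $G$ by $\varphi G$, with $\varphi$ an all-pass factor, changes none of $\rho$, $r_j$ and $Z$.

\subsection{Active Devices and Networks}

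We consider two active devices.
\begin{enumerate}
\item \textbf{The squeezer} maps a field $o$ to $v=\cosh x\; o+\sinh x\;o^{\#}$. Its parameter $x>0$ is arbitrary but fixed. We assign to it the strength $\infty$.
\item \textbf{The pump} of strength $\eps<\infty$ adds the term $\frac{\imath\eps'}2(b^{*2}-b^2)$ to the Hamiltonian. Here $b=c^{\dag}a$, and the designer chooses the unit vector $c$ and the level $\eps'\in[0,\eps]$. This adds $\eps'cc^{\top}a^{\#}dt$ to $da$.
\end{enumerate}
Multi-squeezers and general quadratic Hamiltonians reduce to these devices and passive ones, by the Bloch--Messiah and Takagi factorizations.

A \emph{stock} is a list of strengths
\[
\eps=(\eps_1,\ldots,\eps_k),\qquad \infty=\eps_1=\cdots=\eps_h>\eps_{h+1}\geq\cdots\geq\eps_k>0,\qquad 0\leq h\leq k.
\]
A \emph{network built from $\eps$} is a passive LQSS in which at most $h$ outputs are returned to inputs through the squeezers, and to which the $k-h$ pumps are applied. We require it to be well-posed, which means that the internal signals are uniquely determined by the state and the $m$ external inputs. The network is \emph{stable} if its closed-loop state matrix is Hurwitz.

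The two devices have a common description, akin to the singular elements of circuit theory \cite{Car}. Take a passive LQSS with $m+k$ channels, inputs $(u,w)$, outputs $(y,z)$, and transfer function
\[
T=\begin{pmatrix}T_{11}&T_{12}\\T_{21}&\Gamma\end{pmatrix},\qquad\text{and put}\qquad \Gamma_+=\tfrac12(\Gamma+\Gamma^{\#}).
\]
The \emph{terminated system} is obtained by imposing on the last $k$ channels the equations
\begin{equation}\label{termination}
w^{\#}=w,\qquad z^{\#}=-z.
\end{equation}
This is a way of writing linear equations, and $w,z$ need not be physical fields. When $w=w^{\#}$, the transfer function from $w$ to $(z+z^{\#})/2$ is $\Gamma_+$. Thus, the terminated system is well-posed if and only if $\Gamma_+(\infty)$ is invertible. By the Schur determinant formula, its characteristic polynomial is then
\begin{equation}\label{charpoly}
\det(sI-A)\,\det(sI-A^{\#})\,\det\Gamma_+(s)\,/\det\Gamma_+(\infty).
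\end{equation}

\begin{lemma}\label{terminations}
Let $\eps$ be a stock, $\Delta=\diag(\eps_{h+1},\ldots,\eps_k)$, and consider the condition
\begin{equation}\label{expansion}
[\Gamma_{ij}(s)]_{i,j>h}=I-2E/s+O(s^{-2}),\qquad s\to\infty.
\end{equation}
(a) Every network built from $\eps$ has the same state and output equations as a well-posed terminated system satisfying (\ref{expansion}), where the diagonal entries of $E$ are real and do not exceed those of $\Delta$.

\noindent (b) Let $T$ be square and inner, let $\Gamma_+^{-1}$ be stable, and let (\ref{expansion}) hold with $E+E^{\dag}\leq2\Delta$. Then the terminated system has the transfer function of a stable network built from $\eps$.
\end{lemma}
\textbf{Proof:} For a squeezer, put $\theta=e^{-x}$, $\theta'=\sqrt{1-\theta^2}$, and make the invertible substitution
\[
w=(v-\theta o)/\theta',\qquad z=(o-\theta v)/\theta'.
\]
The equation of the squeezer becomes (\ref{termination}). The substitution can be written in either of the forms
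\[
v=\theta'w+\theta o,\quad z=\theta'o-\theta w,\qquad\text{or}\qquad w=\theta'v-\theta z,\quad o=\theta'z+\theta v.
\]
Each form describes a beam splitter. Attaching these beam splitters to a passive LQSS is well-posed, because $\theta<1$, and gives a passive LQSS. So a squeezer can be exchanged for a termination, and conversely. An unused squeezer is represented by an isolated channel $z=w$.

Next, add to a passive LQSS channels with coupling matrix $C$ and identity scattering matrix. They contribute $-\frac12C^{\dag}Ca-C^{\dag}w$ to $\dot a$, and $z=Ca+w$. They satisfy (\ref{expansion}) with $E=\frac12CC^{\dag}$. Equations (\ref{termination}) give $w=-\frac12(Ca+C^{\#}a^{\#})$, so the net contribution to $\dot a$ is $\frac12C^{\dag}C^{\#}a^{\#}$. Choosing the rows of $C$ to be $\sqrt{2\eps_j'}\,c_j^{\dag}$ reproduces the pumps. This proves (a).

For (b), realize $T$ with $A$ Hurwitz. The terminated system is stable by (\ref{charpoly}). The unitary matrix $T(\infty)$ has trailing block $I$, so the last $k-h$ channels are of the kind just described, and $\frac12CC^{\dag}=E\leq\Delta$. Hence, $C=(2\Delta)^{1/2}K$ with $\|K\|\leq1$. The symmetric matrix $\frac12C^{\dag}C^{\#}=K^{\dag}\Delta K^{\#}$ has rank at most $k-h$, and its $j$-th singular value is at most $\eps_{h+j}$. By the Takagi factorization, it is produced by the available pumps, acting on orthogonal modes. The first $h$ terminations are exchanged for squeezers. $\blacksquare$

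\medskip
At a frequency $\omega$, denote by a bar the amplitudes of the conjugate signals, which are independent variables. The terminated system reads
\begin{equation}\label{frequency}
\begin{pmatrix}y\\z\end{pmatrix}=T(\imath\omega)\begin{pmatrix}u\\w\end{pmatrix},\qquad
\begin{pmatrix}\bar y\\-z\end{pmatrix}=T^{\#}(\imath\omega)\begin{pmatrix}\bar u\\w\end{pmatrix}.
\end{equation}
Both matrices are unitary. Thus $|y|^2-|u|^2=|\bar y|^2-|\bar u|^2$, and the transfer function from $(u,\bar u)$ to $(y,\bar y)$ satisfies (\ref{G}). Its function $Z$ maps $\bar y$ to $y$ when $u=0$. In that case $y=T_{12}w$ and $z=\Gamma w$, while $(T^{\#})^{-1}=T^{\tau}$ gives $w=T_{12}^{\tau}\bar y-\Gamma^{\tau}z$. Therefore, provided the inverse exists,
\begin{equation}\label{Zformula}
Z=T_{12}\,(I+\Gamma^{\tau}\Gamma)^{-1}\,T_{12}^{\tau}.
\end{equation}

\section{Necessary Conditions for Realization}
\label{Necessary}

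We first bound the squeezing parameters by the singular values of $\Gamma_+^{-1}$. Bode's integral argument, applied to the principal minors of $\Gamma_+$, then gives one inequality for each pump.

\begin{theorem}\label{necessity}
Let $G$ be a stable LQSS transfer function, and $\varphi$ an all-pass factor. If $\varphi G$ is the transfer function of a network built from the stock $\eps$, then $k\geq\rho$, and
\begin{equation}\label{major}
\sum_{j>l}R_j\ \leq\ \sum_{j=l+1}^k\eps_j,\qquad h\leq l<k.
\end{equation}
\end{theorem}
\textbf{Proof:} We may take $\varphi=1$. Use Lemma \ref{terminations}(a), and fix $\omega$ such that $\Gamma_+(\imath\omega)$ is invertible. This excludes finitely many frequencies. All functions in this paragraph are evaluated at $\imath\omega$. Adding the last rows in (\ref{frequency}) gives
\[
\sqrt2\,w=-X\begin{pmatrix}u\\ \bar u\end{pmatrix},\qquad X=\tfrac1{\sqrt2}\,\Gamma_+^{-1}\,[\,T_{21}\ \ T_{21}^{\#}\,].
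\]
By unitarity, $|y|^2+|\bar y|^2+2|z|^2=|u|^2+|\bar u|^2+2|w|^2$. Hence, $G^{\dag}G\leq I+X^{\dag}X$. Since $X$ has $k$ rows, $r_j=0$ for $j>k$, that is, $\rho\leq k$. Moreover,
\[
\Gamma_+XX^{\dag}\Gamma_+^{\dag}=I-\tfrac12\big(\Gamma\Gamma^{\dag}+\Gamma^{\#}(\Gamma^{\#})^{\dag}\big)\leq I-\Gamma_+\Gamma_+^{\dag}.
\]
So $I+XX^{\dag}\leq\Gamma_+^{-1}(\Gamma_+^{-1})^{\dag}$, and it follows that
\[
e^{r_j}\leq\sigma_j(\Gamma_+^{-1})=1/\sigma_{k+1-j}(\Gamma_+),\qquad j=1,\ldots,k.
\]
Let $\gamma_l(s)$ be the principal minor of $\Gamma_+(s)$ on the indices $l+1,\ldots,k$. A minor of order $k-l$ is bounded by the product of the $k-l$ largest singular values. Thus,
\begin{equation}\label{pointwise}
\sum_{j>l}r_j(\omega)\leq-\log|\gamma_l(\imath\omega)|.
\end{equation}

The function $\gamma_l$ is stable and bounded by $1$. For $l\geq h$, (\ref{expansion}) gives $\gamma_l(s)=1-2\mu/s+O(s^{-2})$, with $\mu\leq\sum_{j>l}\eps_j$. By the Poisson--Jensen inequality, for real $s>0$,
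\[
\frac1\pi\int\frac{s^2}{s^2+\omega^2}\,\big(-\log|\gamma_l(\imath\omega)|\big)\,d\omega\ \leq\ -s\log|\gamma_l(s)|.
\]
As $s\to\infty$, the right side tends to $2\mu$. Monotone convergence and (\ref{pointwise}) give (\ref{major}). $\blacksquare$

\section{Realization of Stable Linear Quantum Stochastic Systems up to an All-Pass Factor}
\label{Realization}

We now show that, apart from the cases of equality, Theorem \ref{necessity} lists all the obstructions.

\begin{theorem}\label{main}
Let $G$ be a stable LQSS transfer function. Let $\eps$ be a stock with $k\geq\rho$, for which the inequalities (\ref{major}) hold strictly. Then there is an all-pass factor $\varphi$ such that $\varphi G$ is the transfer function of a stable network built from $\eps$.
\end{theorem}
For $h=k$ there are no inequalities to check, and we obtain the following.
\begin{corollary}\label{count}
The least number of active devices in a stable network that realizes a stable LQSS transfer function $G$ up to an all-pass factor is $\mathrm{Rank}\,G_2$. It is attained with squeezers of any prescribed nonzero parameters.
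\end{corollary}

The proof needs two results. The first factors $Z$ in a way that divides the squeezing among the devices. The second produces a passive system from the factor. We call $D(\omega)=\diag(d_1(\omega),\ldots,d_k(\omega))$ an \emph{$\eps$-profile} if the $d_j$ are even and measurable, and for some constant $c<1$,
\begin{equation}\label{profile}
0\leq d_j\leq c,\qquad \frac1{2\pi}\int\artanh d_j(\omega)\,d\omega\leq\eps_j,\qquad j=1,\ldots,k.
\end{equation}

\begin{theorem}\label{Takagi}
Under the hypotheses of Theorem \ref{main}, there exist $F\in\RR^{m\times k}$ and an $\eps$-profile $D$ such that
\[
Z=FF^{\tau},\qquad F(\imath\omega)^{\dag}F(\imath\omega)\leq D(\omega)\quad\text{for all }\omega.
\]
\end{theorem}
The proof is in the Appendix.

\begin{lemma}\label{spectral}
Let $F\in\RR^{m\times k}$ and $\Phi=F^{\sim}F$. Suppose that $\Phi(\imath\omega)\leq D(\omega)$ for an $\eps$-profile $D$. Then there are stable $k\times k$ matrices $P$ and $Q$, with $P^{-1}$ stable, such that
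\begin{equation}\label{PQ}
P^{\sim}P-Q^{\sim}Q=\Phi,\qquad P^{\tau}P+Q^{\tau}Q=I.
\end{equation}
Moreover, for $\Gamma=QP^{-1}$, the matrix $\Gamma_+^{-1}$ is stable, and (\ref{expansion}) holds with $E+E^{\dag}\leq2\Delta$.
\end{lemma}
\textbf{Proof:} \emph{Construction.} Let $V_1=\frac1{\sqrt2}\bigl(\begin{smallmatrix}I\\-\imath I\end{smallmatrix}\bigr)$ and $V=[V_1\ V_1^{\#}]$. Then $V$ is unitary, and $V^{\dag}JV=\bigl(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\bigr)$. Define
\[
\Pi=J+V\,\diag(\Phi,\Phi^{\#})\,V^{\dag}.
\]
This matrix is real, and $\Pi^{\sim}=\Pi$. Since $D$ is even, on the axis we have
\begin{equation}\label{sandwich}
J\leq\Pi\leq\diag(I+D,\,-I+D).
\end{equation}
The Toeplitz operator with symbol $\Pi$ on $H^2$ differs from $J$ by an operator of norm at most $c<1$, so it is invertible. A matrix over $\RR$ with an invertible Toeplitz operator has a unique factorization $\Pi=\Pi_-\Pi(\infty)\Pi_+$ in which $\Pi_{\pm}(\infty)=I$, and $\Pi_+$, $\Pi_-^{\sim}$ and their inverses are stable rational matrices \cite{CG}. By uniqueness, $\Pi_+$ is real and $\Pi_-=\Pi_+^{\sim}$.

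For $j>h$, $d_j$ is integrable, so the $j$-th column of $F$ vanishes at $\infty$. Thus, $\Pi(\infty)$ agrees with $J$ in the rows and columns $j$ and $k+j$, $h<j\leq k$. By (\ref{sandwich}), its remaining part has signature $(h,h)$. We can therefore write $\Pi(\infty)=W_\infty^{\top}JW_\infty$, where $W_\infty$ is real and agrees with $I$ in those rows and columns. Then $W=W_\infty\Pi_+$ is real, $W$ and $W^{-1}$ are stable, and $\Pi=W^{\sim}JW$. Define $P$ and $Q$ by
\begin{equation}\label{defPQ}
WV_1=\begin{pmatrix}P\\-\imath Q\end{pmatrix}.
\end{equation}
Since $W^{\sim}=W^{\tau}$, the identities $V_1^{\dag}\Pi V_1=\Phi$ and $V_1^{\top}\Pi V_1=I$ are precisely (\ref{PQ}).

\emph{Stability.} We show that $P$ and the lower right block $W_{22}$ of $W$ have stable inverses. At a point of $\II$, $Px=0$ implies $Qx=0$ by (\ref{PQ}), and then $x=0$ by (\ref{defPQ}). Also, $W_{22}^{\dag}W_{22}\geq(1-c)I$ on $\II$, by (\ref{sandwich}).

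For the open half-plane, consider on $H^2$ the form $[\xi,\xi']=\langle\xi,\Pi\xi'\rangle=\langle W\xi,JW\xi'\rangle$. It is nonnegative on $\mathcal A=V_1H^2$ and nonpositive on $\mathcal B=0\oplus H^2$. Every $\xi\in H^2$ is a sum $\xi_{\mathcal A}+\xi_{\mathcal B}$ of elements of these subspaces. If $g\in H^2$ is orthogonal to $PH^2$, then $\xi=W^{-1}\bigl(\begin{smallmatrix}g\\0\end{smallmatrix}\bigr)$ satisfies $[\xi,\mathcal A]=0$. Hence,
\[
0\geq[\xi_{\mathcal B},\xi_{\mathcal B}]=\|g\|^2+[\xi_{\mathcal A},\xi_{\mathcal A}],
\]
and $g=0$. If $g$ is orthogonal to $W_{22}H^2$, then $\xi=W^{-1}\bigl(\begin{smallmatrix}0\\g\end{smallmatrix}\bigr)$ satisfies $[\xi,\mathcal B]=0$. Now $0\leq[\xi_{\mathcal A},\xi_{\mathcal A}]=-\|g\|^2+[\xi_{\mathcal B},\xi_{\mathcal B}]$, and again $g=0$. So $PH^2$ and $W_{22}H^2$ are dense, and neither matrix can be singular at a point with $\Re s>0$. Finally,
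\[
WV=\begin{pmatrix}I&I\\-\imath\Gamma&\imath\Gamma^{\#}\end{pmatrix}\diag(P,P^{\#})
\]
has determinant $\det(2\imath\Gamma_+)\det P\det P^{\#}$. Hence, $\Gamma_+^{-1}$ is stable.

\emph{Strengths.} Let $\alpha_{\pm}$ be the diagonal matrices of outer functions with entries
\[
\alpha_{\pm,j}(s)=\exp\Big(\frac1{2\pi}\int\frac{s\,\log(1\pm d_j(\omega))}{s^2+\omega^2}\,d\omega\Big).
\]
They and their inverses are bounded in $\Re s>0$, and $|\alpha_{\pm,j}|^2=1\pm d_j$ almost everywhere on the axis. Writing $(\eta_1,\eta_2)=W(\xi_1,\xi_2)$, the upper bound in (\ref{sandwich}) reads
\[
|\eta_1|^2+|\alpha_-\xi_2|^2\leq|\alpha_+\xi_1|^2+|\eta_2|^2.
\]
Since $W_{22}^{-1}$ is stable, the matrix that maps $(\alpha_+\xi_1,\eta_2)$ to $(\eta_1,\alpha_-\xi_2)$ is bounded and analytic in $\Re s>0$. It is contractive on the boundary, so the inequality holds throughout the half-plane. Take $\xi=V_1x$, where $x$ is supported on the indices $j>h$, and let $s\to+\infty$ through real values. By (\ref{profile}),
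\begin{equation}\label{strength}
|P(s)x|^2-|Q(s)x|^2\leq\tfrac12\,x^{\dag}\big(\alpha_+(s)^2-\alpha_-(s)^2\big)x\leq\frac{2\,x^{\dag}\Delta x}{s}+o(1/s).
\end{equation}
By the choice of $W_\infty$, both $P(\infty)$ and $Q(\infty)$ agree with $I/\sqrt2$ in the rows and columns $j>h$. So $\Gamma(\infty)$ agrees with $I$ there, and (\ref{expansion}) holds for some $E$. Up to terms $O(s^{-2})$, the left side of (\ref{strength}) equals
\[
\sqrt2\,\Re\,x^{\dag}(P-Q)x=\sqrt2\,\Re\,x^{\dag}(I-\Gamma)Px=\frac{x^{\dag}(E+E^{\dag})x}{s}+O(s^{-2}).
\]
Thus, $E+E^{\dag}\leq2\Delta$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{main}:} If $\rho=0$, then $G_1$ is inner and $G$ has a passive realization. Otherwise, take $F$ from Theorem \ref{Takagi}, and $P,Q,\Gamma$ from Lemma \ref{spectral}. Choose an all-pass factor $\varphi_0$ such that $\varphi_0F$ is stable, and put $T_{12}=\varphi_0FP^{-1}$. By the first equation in (\ref{PQ}), $\bigl(\begin{smallmatrix}T_{12}\\ \Gamma\end{smallmatrix}\bigr)$ is inner. Complete it to a square inner matrix $T$. By Lemma \ref{terminations}(b), the transfer function $\hat G$ of the terminated system is that of a stable network built from $\eps$. By (\ref{Zformula}) and the second equation in (\ref{PQ}),
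\[
\hat G_2(\hat G_1^{\#})^{-1}=F\,(P^{\tau}P+Q^{\tau}Q)^{-1}F^{\tau}=FF^{\tau}=Z.
\]
So the last $m$ columns of $G$ and of $\hat G$ span the same space, and the upper right block of $\hat G^{-1}G$ vanishes. This matrix has entries in $\RR$ and satisfies (\ref{G}). Hence, it equals $\diag(U,U^{\#})$, with $U^{\sim}U=I$. Choose an all-pass factor $\varphi$ such that $\varphi U$ is stable. Then $\varphi U$ is inner, and
\[
\varphi G=\hat G\,\diag\big(\varphi U,(\varphi U)^{\#}\big).
\]
The right side is the network for $\hat G$, preceded by a stable passive system. $\blacksquare$

\begin{example}\label{ex1}
A tuned cavity with coupling coefficient $\kappa$, pumped at the level $\eps_0<\kappa/2$, has
\[
e^{2r_1(\omega)}=\frac{\omega^2+(\kappa/2+\eps_0)^2}{\omega^2+(\kappa/2-\eps_0)^2},\qquad R_1=\eps_0.
\]
Two such cavities with opposite pump phases, placed between balanced beam splitters, form a nondegenerate amplifier with $R_1=R_2=\eps_0$. Up to an all-pass factor, it can be built from any three devices with $\eps_2+\eps_3>\eps_0$ and $\eps_1+\eps_2+\eps_3>2\eps_0$. It cannot be built from them if $\eps_2+\eps_3<\eps_0$, even when the first device is a squeezer.
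\end{example}

\begin{example}\label{ex2}
Cascade two such cavities, with $\kappa=4$ and $\kappa=6$, each pumped at the level $1$, with opposite phases. Then
\[
r_1(\omega)=\frac12\,\Big|\log\frac{(\omega^2+9)(\omega^2+4)}{(\omega^2+1)(\omega^2+16)}\Big|.
\]
The logarithm changes sign at $\omega=\pm\sqrt5$, and its integral is zero. Hence,
\[
R_1=\frac2\pi\Big(3\arctan\frac{\sqrt5}3+2\arctan\frac{\sqrt5}2-\arctan\sqrt5-4\arctan\frac{\sqrt5}4\Big)\approx0.264.
\]
Up to an all-pass factor, one pump of strength $0.27$ can replace the two pumps of strength $1$.
\end{example}

\section{Realization without an All-Pass Factor}
\label{Exact}

By Corollary \ref{count}, one squeezer suffices for any stable single-channel system, up to an all-pass factor. Without that factor, stability fixes the order of the realization, and only finitely many factorizations of $Z$ remain. Choosing among them is a hard combinatorial problem.

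\begin{theorem}\label{hard}
The following problem is NP-hard. Given a stable LQSS transfer function $G$ with $m=1$ and coefficients in $\mathbb Q(\imath)$, decide whether $G$ itself is the transfer function of a stable network built from one squeezer.
\end{theorem}

Let $g$ and $b$ be even polynomials of degree $2\nu$, without imaginary zeros, such that $|b/g|<1$ on $\II$. Let $\chi$ be a real Hurwitz polynomial with $\chi\chi^{\tau}=gg^{\#}-bb^{\#}$. Then
\begin{equation}\label{siso}
G=\frac1\chi\begin{pmatrix}g^{\#}&b\\b^{\#}&g\end{pmatrix}
\end{equation}
is stable and satisfies (\ref{G}), with $Z=b/g$. Write $g=g_0g_0^{\tau}$, with $g_0$ Hurwitz. To each polynomial $f$ with $ff^{\tau}=b$ we associate the weight
\[
\Phi_f(\omega)=|f(\imath\omega)/g_0(\imath\omega)|^2.
\]
We use the angle $\theta\in(-\pi,\pi)$ given by $\omega=\tan(\theta/2)$. The obstruction in the next lemma is a bound on the angle between past and future for the weight $\Phi_f$, in the sense of Helson and Szeg\H o \cite{HS}.

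\begin{lemma}\label{onesqueezer}
Let $G$ be as in (\ref{siso}).

\noindent (a) If $\sup\Phi_f<1$ for some $f$, then $G$ has a stable realization with one squeezer.

\noindent (b) If $G$ has a stable realization with one squeezer, then for some $f$,
\begin{equation}\label{obstruction}
\min_{\II}|Z|^2\leq1-|\zeta_f|^2,\qquad\text{where}\quad \zeta_f=\frac{\int e^{\imath\theta}\,\Phi_f\,d\theta}{\int\Phi_f\,d\theta}.
\end{equation}
\end{lemma}
\textbf{Proof:} Every $2\times2$ inner matrix has the Belevitch form \cite{Bel}
\begin{equation}\label{Belevitch}
T=\frac1p\begin{pmatrix}\gamma q^{\sim}&f\\-\gamma f^{\sim}&q\end{pmatrix},\qquad pp^{\sim}=qq^{\sim}+ff^{\sim},\quad|\gamma|=1.
\end{equation}
Here $p,q,f$ are polynomials, and $p$ is a constant multiple of the characteristic polynomial of a minimal realization. Solving (\ref{frequency}) gives the transfer function of the terminated system,
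\begin{equation}\label{sisoT}
\frac1{\hat\chi}\begin{pmatrix}\hat g^{\#}&\hat b\\ \hat b^{\#}&\hat g\end{pmatrix}\diag(\gamma,\gamma^*),\qquad
\hat g=pp^{\tau}+qq^{\tau},\quad \hat b=ff^{\tau},\quad \hat\chi=qp^{\#}+q^{\#}p=2pp^{\#}\Gamma_+.
\end{equation}
Since it satisfies (\ref{G}), we have $\hat\chi\hat\chi^{\tau}=\hat g\hat g^{\#}-\hat b\hat b^{\#}$.

(a) Apply Lemma \ref{spectral} to $F=f/g_0$, with $h=k=1$. In its proof,
\[
WV_1=J(W^{\sim})^{-1}(JV_1+V_1\Phi),
\]
and $(W^{\sim})^{-1}$ has no poles in the left half-plane. So $p=g_0P$ and $q=g_0Q$ are polynomials, and $p$ is Hurwitz of degree $\nu$. By (\ref{PQ}), they define an inner matrix (\ref{Belevitch}) with $\hat g=g$ and $\hat b=b$. Since $\Gamma_+^{-1}$ is stable, $\hat\chi$ is Hurwitz, and thus $\hat\chi=\pm\chi$. Choose $\gamma=\pm1$ accordingly, and apply Lemma \ref{terminations}(b).

(b) By Lemma \ref{terminations}(a), $G$ has the form (\ref{sisoT}). The polynomial $\hat\chi$ divides (\ref{charpoly}), so it is Hurwitz. By well-posedness, its degree is $2\deg p$. Now $\det G=\chi^{\tau}/\chi=\hat\chi^{\tau}/\hat\chi$, and both fractions are in lowest terms. Hence, $\hat\chi$ is a constant multiple of $\chi$, $\deg p=\nu$, and $(\hat g,\hat b)$ is a constant multiple of $(g,b)$. Multiplying $p,q,f$ by a common constant, we arrange that $pp^{\tau}+qq^{\tau}=g$ and $ff^{\tau}=b$. Then $P=p/g_0$, $Q=q/g_0$ and $F=f/g_0$ are stable and satisfy (\ref{PQ}), and $1/P$ is stable.

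Let $\xi_+\in H^2$, $\xi_-\in H^2_-$, and $v=(\xi_++\xi_-)/F^{\tau}=F(\xi_++\xi_-)/Z$. The second equation in (\ref{PQ}) gives
\[
P\xi_++\frac{\xi_-}{P^{\tau}}=\frac{F^{\tau}v-Q^{\tau}Q\,\xi_+}{P^{\tau}}.
\]
The two terms on the left are orthogonal in $L^2$. On the axis, $|F^{\tau}|^2+|Q^{\tau}|^2=|P^{\tau}|^2$, so the squared modulus of the right side is at most $|v|^2+|Q\xi_+|^2$. Hence, $\|F\xi_+\|^2=\|P\xi_+\|^2-\|Q\xi_+\|^2\leq\|v\|^2$. Take $\xi_+=1/(1+s)$ and $\xi_-=z/(1-s)$, with $z\in\mathbb C$. We obtain
\[
\min_{\II}|Z|^2\int\Phi_f\,d\theta\leq\int|1+ze^{\imath\theta}|^2\,\Phi_f\,d\theta.
\]
Minimizing over $z$ gives (\ref{obstruction}). $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{hard}:} We reduce from the NP-complete problem \textsc{Partition} \cite{GJ}. Given positive integers $n_1,\ldots,n_\nu$, $\nu\geq2$, it asks for signs $e_j=\pm1$ with $\sum e_jn_j=0$. Put
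\[
\delta=\frac1{400\,(\sum n_j)^3},\qquad y_j=\delta n_j,\qquad B=\sum y_j.
\]
Then $B^3=\delta^2/400$ and $B^2\leq\delta/800$. For a rational $t\in[1-3B^3,\,1-2B^3]$, and with $x=1-s^2$, define
\[
b=t\prod_{j=1}^\nu(x+\imath y_j),\qquad g=x^{\nu-2}\Big(x^2+\frac12\sum_{j=1}^\nu y_j^2\Big).
\]

\emph{The weights.} On the axis, $x\geq1$. The inequalities $u-u^2/2\leq\log(1+u)\leq u$, for $u\geq0$, give $\big|\log|Z/t|\big|\leq B^4/4$. In particular, $|Z|<1$ on $\II$. The solutions of $ff^{\tau}=b$ are
\[
f=\pm\sqrt t\,\prod_j(\lambda_j+e_js),\qquad\lambda_j=\sqrt{1+\imath y_j},\quad e_j=\pm1.
\]
Since $g_0$ is real, the quotient $\Phi_f(\omega)/\Phi_f(-\omega)$ depends only on $f$. Also, $\Phi_f(\omega)\Phi_f(-\omega)=|Z|^2$. It follows that
\[
\log\Phi_f=\log|Z|+\sum_je_j\artanh v_j,\qquad v_j=\frac{2\omega\,\Im\lambda_j}{|\lambda_j|^2+\omega^2}.
\]
We have $2\,\Re\lambda_j\,\Im\lambda_j=y_j$ and $1\leq\Re\lambda_j\leq|\lambda_j|$. So $v_j$ equals $\frac12y_j\sin\theta$ divided by a number between $1$ and $|\lambda_j|^3\leq1+y_j^2$. Using $|\artanh v_j-v_j|\leq|v_j|^3$, we get $|\artanh v_j-\frac12y_j\sin\theta|\leq\frac58y_j^3$. Consequently, with $\beta=\frac\delta2\sum e_jn_j$,
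\begin{equation}\label{estimates}
\big|\log|Z/t|\big|\leq B^4,\qquad\big|\log(\Phi_f/t)-\beta\sin\theta\big|\leq B^3.
\end{equation}
Both bounds hold with a margin of at least $B^4/2$.

\emph{The reduction.} Here we use only (\ref{estimates}). If a partition exists, the corresponding $f$ has $\beta=0$ and $\Phi_f\leq te^{B^3}<1$. So one squeezer suffices, by Lemma \ref{onesqueezer}(a). If none exists, every $f$ has $\delta/2\leq|\beta|\leq B/2$. By (\ref{estimates}), $\Phi_f/t$ differs from $1+\beta\sin\theta$ by at most $2B^2$. Therefore,
\[
|\zeta_f|\geq\frac{|\beta|/2-2B^2}{1+2B^2}>\frac\delta5,\qquad
\min_{\II}|Z|^2\geq t^2e^{-2B^4}\geq1-7B^3>1-\frac{\delta^2}{25}.
\]
So (\ref{obstruction}) fails for every $f$, and one squeezer does not suffice.

\emph{Rational coefficients.} The coefficients of $\chi$ may be irrational. We repair this by a perturbation that preserves (\ref{estimates}). Write $g+b=p_1+\imath p_2$, where $p_1$ and $p_2$ are real polynomials in $x$, of degrees $\nu$ and $\nu-1$. The real and imaginary parts of $\prod(x+\imath y_j)$ are coprime. So each zero of $p_2$ is a zero of $p_1$ for at most one value of $t$. By trying $\nu$ equally spaced values, we find $t$ for which $p_1$ and $p_2$ are coprime.

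The polynomial $\chi\chi^{\tau}$ has rational coefficients of polynomial bit length. If $\lambda$ is one of its zeros, then $-\lambda^*$ is a different one. By the root separation bound \cite{Mah}, applied to its square-free part, $|\Re\lambda|\geq2^{-\mathrm{poly}}$. Here, $\mathrm{poly}$ stands for a polynomial in the size of the instance. Zeros of rational polynomials can be approximated in polynomial time \cite{Pan}. Hence, in time polynomial in that size and in $L$, we can compute a polynomial $\chi'$ over $\mathbb Q$ whose coefficients are within $2^{-L}$ of those of $\chi$. Solve the nonsingular rational linear system
\[
p_1q_1+p_2q_2=\chi'\chi'^{\tau}-\chi\chi^{\tau}
\]
for real polynomials $q_1,q_2$ in $x$, with $\deg q_1\leq\nu$ and $\deg q_2<\nu$. Put
\[
g'=g+\tfrac12(q_1+\imath q_2),\qquad b'=b-\tfrac12(q_1+\imath q_2).
\]
Then $g'g'^{\#}-b'b'^{\#}=\chi'\chi'^{\tau}$, exactly.

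By Cramer's rule, the coefficients of $q_1$ and $q_2$ are at most $2^{\mathrm{poly}-L}$. By Ostrowski's perturbation bound \cite{RS}, the zeros of $g',b',\chi'$ can be matched with those of $g,b,\chi$ within the distance $2^{\mathrm{poly}-L/(2\nu)}$. The zeros of $g$ and $b$ lie within $\frac12$ of $\pm1$. So, for a polynomially bounded $L$, $\chi'$ is Hurwitz, and the factors $f$ of $b'$ are again indexed by the signs $e_j$. Also, $\log|Z|$ and each $\log\Phi_f$ change by at most $B^4/2$, uniformly in $\omega$. Thus, (\ref{estimates}) holds for the transfer function (\ref{siso}) formed from $g',b',\chi'$, whose coefficients are in $\mathbb Q(\imath)$. $\blacksquare$

\medskip
We close with some remarks on the scope of the results.
\begin{enumerate}
\item Equality in (\ref{major}) is sometimes attained and sometimes not. The single cavity of Example \ref{ex1} attains it. In Example \ref{ex2}, a single pump of strength exactly $R_1$ would force equality in (\ref{pointwise}). Then $e^{2r_1}$ would be rational, whereas it has a corner at $\omega=\sqrt5$. We do not classify the cases of equality.
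\item The systems $G$ and $\varphi G$ have the same output power spectrum for every stationary input. So the all-pass factor is harmless for sources of squeezed light, and for amplifiers and filters where dispersive delay is acceptable. It does matter for a controller inside a feedback loop, which is the situation of Theorem \ref{hard}.
\item Theorem \ref{main} gives no bound on the number of passive cavities or on the degree of $\varphi$. As in \cite{GP}, connections are lossless and instantaneous. Theorem \ref{necessity} also applies to lossy networks, if the loss channels are counted among the $m$ channels.
\item The reduction in Theorem \ref{hard} uses coefficients written in binary, and systems of large gain. We do not claim strong NP-hardness.
\end{enumerate}

\section*{Appendix}

This appendix proves Theorem \ref{Takagi}. We first find some factor $F_0$ of $Z$. We then improve it by substitutions $F_0\mapsto F_0K$ with $KK^{\tau}=I$, which leave $F_0F_0^{\tau}$ unchanged.

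The ring $\RR$ is a localization of $\mathbb C[1/(1+s)]$, hence a principal ideal domain. Its units are the functions without zeros on $\II$. Its primes are $\varpi_p=(s-p)/(1+s)$, for finite $p\in\II$, and $\varpi_\infty=1/(1+s)$.

\begin{lemma}\label{algebra}
Suppose that $\rho\leq k$ and $R_j<\infty$ for $j>h$. Then $Z=F_0F_0^{\tau}$ for some $F_0\in\RR^{m\times k}$ whose columns $j>h$ vanish at $\infty$.
\end{lemma}
\textbf{Proof:} Let $Y=Y^{\tau}\in\RR^{d\times d}$, with $\det Y\not\equiv0$. We first show that $Y=LL^{\tau}$ for some $L\in\RR^{d\times d}$.

Suppose that $Y(p)$ is singular for some $p\in\II$. After a constant congruence, the first row of $Y$ is divisible by $\varpi_p$, and so the first column is divisible by $\varpi_p^{\tau}$. The entry $Y_{11}$ is even. It is therefore divisible by $\varpi_p\varpi_p^{\tau}$; for $p=0,\infty$ this holds because the order of its zero is even. Hence,
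\begin{equation}\label{extract}
Y=L_pY'L_p^{\tau},
\end{equation}
where $L_p$ and $Y'$ are over $\RR$, $L_p$ is invertible on $\II\setminus\{p\}$, and $\det Y'$ has two zeros fewer on $\II$. Repeating this step, we may assume that $Y$ is invertible over $\RR$.

Consider the rows $x=x_0+x_1/(1+s)$, with $(x_0,x_1)\in\mathbb C^{2d}$. For each $\omega\in[0,\infty]$, the value of $xYx^{\tau}$ at $\imath\omega$ is a nonzero polynomial in $(x_0,x_1)$. Indeed, for $0<\omega<\infty$, the rows $x(\imath\omega)$ and $x(-\imath\omega)$ can be chosen independently. For $\omega=0,\infty$, the value of $Y$ is symmetric and invertible. Each of these polynomials vanishes on a set of real dimension at most $4d-2$. The union of these sets over $\omega$ is semialgebraic, of dimension at most $4d-1$. So, for some $x$, the even function $xYx^{\tau}$ is a unit. Its zeros and poles come in pairs $\pm\lambda$, so it equals $\psi\psi^{\tau}$ for a unit $\psi$. We may thus assume that $xYx^{\tau}=1$. Then $\RR^{1\times d}$ is the direct sum of $\RR x$ and its orthogonal complement for the form defined by $Y$. The complement is free, and the form is invertible on it. Induction on $d$ gives $Y=LL^{\tau}$.

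It remains to control the factor at $\infty$. Let $Z=U\,\diag(\delta_1,\ldots,\delta_\rho,0,\ldots,0)\,U'$ be the Smith form of $Z$ over $\RR$. For large $|\omega|$, $\sigma_j(Z(\imath\omega))$ is comparable to $|\delta_j(\imath\omega)|$. Let $h_0$ be the number of $\delta_j$ that vanish to order at most one at $\infty$. This is the number of infinite $R_j$, so $h_0\leq h$. Since $Z^{\tau}=Z$, we have
\[
U^{-1}Z(U^{\tau})^{-1}=\diag(Y,0),
\]
where $Y$ is $\rho\times\rho$ and nonsingular, and its rows and columns beyond the first $h_0$ are $O(s^{-2})$. Let $Y_0$ be its leading $h_0\times h_0$ block (absent if $h_0=0$). The singular values of $Y_0$ differ from the $h_0$ largest ones of $Y$ by $O(\omega^{-2})$. Hence, $Y_0^{-1}=O(s)$.

Apply (\ref{extract}) to $Y_0$ repeatedly, at $p=\infty$ only. This gives $Y_0=L_0Y_0'L_0^{\tau}$, with $Y_0'(\infty)$ invertible and $L_0$ invertible at the finite points of $\II$. Also, $L_0^{-1}=Y_0'L_0^{\tau}Y_0^{-1}=O(s)$. Put $\Lambda=\diag(L_0,\varpi_\infty I)$. Then $Y'=\Lambda^{-1}Y(\Lambda^{\tau})^{-1}$ has entries in $\RR$, and its leading block is $Y_0'$. By the first part, $Y'=LL^{\tau}$.

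The first $h_0$ rows of $L(\infty)$ have the invertible Gram matrix $Y_0'(\infty)$ for the standard bilinear form on $\mathbb C^{\rho}$. So they span a nondegenerate subspace. After multiplying $L$ on the right by a constant complex orthogonal matrix, they are supported on the first $h_0$ coordinates. Then $(\Lambda L)(\infty)$ vanishes beyond its first $h_0$ columns. Pad $\Lambda L$ with zeros to the size $m\times k$, and multiply it on the left by $U$. The result is $F_0$. $\blacksquare$

\medskip
Call a continuous function $X:\mathbb R\to\mathbb C^{k\times k}$ \emph{admissible} if $X(-\omega)^{\top}=-X(\omega)$, and $X$ equals one constant $X(\infty)$ for all large $|\omega|$.

\begin{lemma}\label{approx}
If $X$ is admissible and $\eta>0$, there is $K\in\RR^{k\times k}$ such that $KK^{\tau}=I$, and $\|K(\imath\omega)-e^{X(\omega)}\|\leq\eta/(1+|\omega|)$ for all $\omega$.
\end{lemma}
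\textbf{Proof:} For a large integer $q$, the function $H=\tanh(X/(2q))$ is admissible, $\|H\|\leq\frac13$, and $e^X=[(I+H)(I-H)^{-1}]^q$. By the Stone--Weierstrass theorem, $(1+\imath\omega)(H(\omega)-H(\infty))$ is a uniform limit of matrices over $\RR$. So there are $H'$ over $\RR$ for which $\sup_\omega(1+|\omega|)\|H'(\imath\omega)-H(\omega)\|$ is arbitrarily small. Replacing $H'$ by $(H'-H'^{\tau})/2$ preserves this, and gives $H'^{\tau}=-H'$. Then $K=[(I+H')(I-H')^{-1}]^q$ satisfies $KK^{\tau}=I$. The estimate follows because this expression is Lipschitz on $\|H'\|\leq\frac12$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{Takagi}:} The hypotheses imply that $R_j<\infty$ for $j>h$. Take $F_0$ from Lemma \ref{algebra}.

\emph{Step 1: Balancing a pair of frequencies.} Let $F_+$ and $F_-$ be $m\times k$ matrices with $F_+F_-^{\top}=Z(\imath\omega)$. For $\delta>0$, put
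\[
A=F_+^{\dag}F_++\delta I,\qquad B=(F_-^{\dag}F_-)^{\top}+\delta I.
\]
The equation $YAY=B$ has the unique positive definite solution $Y=A^{-1/2}(A^{1/2}BA^{1/2})^{1/2}A^{-1/2}$. Write $Y=e^{2H}$, with $H$ Hermitian, and set
\[
\Psi=e^HAe^H=e^{-H}Be^{-H}.
\]
For $K=e^HU$, with $U$ unitary, we have
\begin{equation}\label{balance}
(F_+K)^{\dag}(F_+K)\leq U^{\dag}\Psi U,\qquad (F_-K^{-\top})^{\dag}(F_-K^{-\top})\leq(U^{\dag}\Psi U)^{\top}.
\end{equation}
Since $\Psi^2$ is similar to $AB$, the eigenvalues of $\Psi$ are the singular values of $A^{1/2}B^{1/2}$. At $\delta=0$, the nonzero eigenvalues of $AB$ are those of $Z(\imath\omega)Z(\imath\omega)^{\dag}$. So, as $\delta\to0$, the eigenvalues of $\Psi$ tend to $\tanh r_1(\omega),\ldots,\tanh r_k(\omega)$, uniformly for bounded $F_\pm$.

\emph{Step 2: A strictly contractive factor.} Apply Step 1 to $F_\pm=F_0(\pm\imath\omega)$, with one small $\delta$ for all $\omega$. The resulting $H(\omega)$ is continuous, also at $\infty$, and $\sup_\omega\|F_0e^H\|<1$. Uniqueness of $Y$ gives $H(-\omega)^{\top}=-H(\omega)$. At $\infty$, the matrices $A$ and $B$ are block-diagonal with trailing block $\delta I_{k-h}$. So $H(\infty)$ vanishes outside its leading $h\times h$ block. Multiplying $H-H(\infty)$ by a wide even cutoff, we obtain an admissible $X_0$, uniformly close to $H$, with $X_0(\infty)=H(\infty)$.

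The continuous function $F_1(\omega)=F_0(\imath\omega)e^{X_0(\omega)}$ satisfies
\[
F_1(\omega)F_1(-\omega)^{\top}=Z(\imath\omega),\qquad\|F_1(\omega)\|^2\leq c_1<1,
\]
and its columns $j>h$ are $O(1/|\omega|)$. In particular, $\tanh r_1\leq c_1$. Fix $c\in(c_1,1)$. We use $|u+v|^2\leq(1+t)|u|^2+(1+1/t)|v|^2$, with $t>0$ and $(1+t)c_1\leq c$. It gives a constant $C>0$ such that, for all sufficiently large $\Omega$,
\begin{equation}\label{tail}
F_1(\omega)^{\dag}F_1(\omega)\leq\diag(cI_h,\ C\omega^{-2}I_{k-h})\leq cI,\qquad|\omega|\geq\Omega.
\end{equation}

\emph{Step 3: Dividing the squeezing among the devices.} Choose $\vartheta\in(0,1)$ such that (\ref{major}) holds with $\vartheta\eps_j$ in place of $\eps_j$. Choose $\mu\geq0$ such that the numbers $x_j=\min\{\vartheta\eps_j,\mu\}$, $h<j\leq k$, have the sum $\sum_{j>h}R_j$. Then $\sum_{j>l}x_j\geq\sum_{j>l}R_j$ for $h\leq l\leq k$. When no truncated term occurs on the left, this is the hypothesis. For smaller $l$, it follows because the left side is affine in $l$, the right side is convex, and they agree at $l=h$. Thus, $(x_j)$ is majorized by $(R_j)_{h<j\leq k}$. By the theorems of Hardy--Littlewood--P\'olya and Birkhoff \cite{MOA}, it is a convex combination of permutations of that vector. So there are probabilities $p_\nu$, on the permutations $\nu$ of $\{1,\ldots,k\}$ that fix $1,\ldots,h$, with
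\begin{equation}\label{mix}
\sum_\nu p_\nu R_{\nu(j)}=x_j<\eps_j,\qquad h<j\leq k.
\end{equation}

Let $\eta>0$ be so small that $\tanh(r_1+\eta)\leq c$ everywhere, and put
\[
D_\nu(\omega)=\diag\big(\tanh(r_{\nu(1)}(\omega)+\eta),\ldots,\tanh(r_{\nu(k)}(\omega)+\eta)\big).
\]
Apply Step 1 to $F_\pm=F_1(\pm\omega_0)$, for $\omega_0\in[0,\Omega]$. Take $\delta$ small, and let $U=e^{\imath H'}$, with $H'$ Hermitian, diagonalize $\Psi$ in the order $\nu$. By (\ref{balance}) and continuity, $\omega_0$ has a neighborhood with the following property. For each $\nu$, there is a constant $K=e^He^{\imath H'}$ such that the Gram matrices of $F_1(\omega)K$ and $F_1(-\omega)K^{-\top}$ are at most $D_\nu(\omega)$ throughout the neighborhood.

Partition $[0,\Omega]$ into finitely many intervals, each contained in such a neighborhood, on which every $r_j$ varies by at most $\eta$. Divide each interval into pieces labelled by $\nu$, of relative lengths $p_\nu$. On a piece with matrices $H$ and $H'$, define
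\[
X_1(\omega)=\psi(\omega)H,\qquad X_2(\omega)=\imath\,\psi(\omega)H'.
\]
Here, $\psi:[0,\Omega]\to[0,1]$ is continuous, vanishes at the endpoints of all pieces, and equals $1$ outside a set of measure $\eta$. Put $X_1=X_2=0$ for $\omega>\Omega$, and extend them by $X_i(-\omega)=-X_i(\omega)^{\top}$. Both functions are admissible. Let $F_2=F_1e^{X_1}e^{X_2}$.

Define an even diagonal function $D$ as follows. On a piece labelled $\nu$, it equals $D_\nu$ where $\psi=1$, and $cI$ where $\psi<1$. For $\omega>\Omega$, it is the middle matrix in (\ref{tail}). Then $F_2^{\dag}F_2\leq D\leq cI$ everywhere. Only the points with $\psi<1$ need an argument. There, $e^{X_2}$ is unitary, and
\[
\|F_1(\omega)e^{tH}\|^2=\max_{|v|=1}\,v^{\dag}F_1(\omega)e^{2tH}F_1(\omega)^{\dag}v
\]
is convex in $t$. It is at most $c$ at $t=0$ and $t=1$, hence also in between. The same argument applies to $F_1(-\omega)e^{-tH^{\top}}$.

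For $j>h$, the construction gives
\[
\frac1{2\pi}\int\artanh d_j\,d\omega\ \leq\ \sum_\nu p_\nu R_{\nu(j)}+\frac{2\eta\Omega+\eta\artanh c}{\pi}+\frac1\pi\int_\Omega^\infty\artanh(C\omega^{-2})\,d\omega.
\]
By (\ref{mix}), the right side is less than $\eps_j$, if we first choose $\Omega$ large and then $\eta$ small. Since these inequalities are strict and $c<1$, the function $(1+\eta')^2D$ is an $\eps$-profile for some $\eta'>0$.

\emph{Step 4: Returning to rational matrices.} Use Lemma \ref{approx} to approximate $e^{X_0},e^{X_1},e^{X_2}$ by $K_0,K_1,K_2$, and put $F=F_0K_0K_1K_2$. Then $FF^{\tau}=Z$ exactly, while $\sup_\omega(1+|\omega|)\|F(\imath\omega)-F_2(\omega)\|$ is as small as we please. The entries of $D$ are bounded below by a positive multiple of $(1+|\omega|)^{-2}$. So we can arrange that $\|(F-F_2)D^{-1/2}\|\leq\eta'$ for all $\omega$. Then $\|FD^{-1/2}\|\leq1+\eta'$, that is, $F^{\dag}F\leq(1+\eta')^2D$. $\blacksquare$

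\end{document}
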